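# The Size of Correlated Equilibria in Online-Learnable Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large an approximate correlated equilibrium must be in an infinite game in which every player can learn with no regret. The swap-regret reductions of [DDFG24, PR24] give an $\varepsilon$-correlated equilibrium that mixes $\exp(\widetilde O(1/\varepsilon))$ product distributions. The known exponential lower bounds for these reductions use an adversary and do not apply to equilibria.

We show that exponential size is necessary for an equilibrium even to exist. For games with quadratic payoffs on the unit ball of a Hilbert space, the worst-case size is $\exp(\Theta(1/\sqrt\varepsilon))$, and two players suffice for the lower bound. As a result, the optimal swap regret over $T$ rounds of self-play is $\Theta(T/\log^2T)$, even if a planner who knows the game chooses every strategy. The same games allow $O(\log T)$ external regret.

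For three-player win-lose games of Littlestone dimension $d$, we prove a lower bound of $d^{\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$ over a wide range of $d$. Hence no bound polynomial in $d$ and $1/\varepsilon$ is possible.

## 1 Introduction

No-regret learning is a main tool for reaching equilibria in games. When the action sets are infinite, for instance when they are hypothesis classes, it is also a tool for proving that equilibria exist. Hanneke, Livni and Moran [HLM21] and Daskalakis and Golowich [DG22] developed this theory for games of finite Littlestone or sequential fat-shattering dimension. Their learners have small external regret, and so they reach a *coarse* correlated equilibrium in a number of rounds polynomial in the dimension and in $1/\varepsilon$.

Correlated equilibria (CE) correspond to the stronger notion of swap regret. Dagan, Daskalakis, Fishelson and Golowich [DDFG24], and independently Peng and Rubinstein [PR24], found a reduction that is insensitive to the number of actions. If $M$ rounds suffice for average external regret $\varepsilon$, then $M^{O(1/\varepsilon)}$ rounds suffice for average swap regret $O(\varepsilon)$. It follows [DDFG24] that every online-learnable game has an $\varepsilon$-CE.

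We measure the size of an equilibrium by its *rank*, the least number of product distributions of which it is a mixture. The rank is at most the support size. It is also at most the number of rounds of any dynamics that produces the equilibrium as its average play. For a game of Littlestone dimension $d$, the reduction gives rank $(d/\varepsilon)^{O(1/\varepsilon)}$.

**Adversaries versus equilibria.** An exponential dependence on a power of $1/\varepsilon$ is necessary for swap regret against an adversary [DDFG24, PR24, DFGSZ24], and likewise for high-dimensional calibration [FGMS25]. These proofs exploit the learner's ignorance of future payoffs. They leave open whether the equilibria themselves must be large, or whether cooperating players can do much better.

There is good reason to expect that they can. Every game with $n$ players and $m$ actions each has an $\varepsilon$-CE with support $\mathrm{poly}(\log m,\log n,1/\varepsilon)$ [BBP13], and in online learning the Littlestone dimension usually takes the place of $\log m$. Self-play also beats adversarial rates in many settings. In finite games it gives $O(\log T)$ swap regret [AFK+22] and constant external regret [LFO26, ALM26, SP26]. In Littlestone games it gives external regret $\widetilde O(d^{3/4}T^{1/4})$ [DG22].

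**Computation versus existence.** A finite game has a Nash equilibrium, which has rank one. Lower bounds for low-rank equilibria of finite games are therefore about the difficulty of finding them (see, e.g., [AKS25]). Our question is whether small equilibria exist at all. To our knowledge, no superpolynomial lower bound on their size was known for online-learnable games.

### 1.1 Our Contributions

**A tight exponential bound.** In a *quadratic game*, player $i$ chooses $a_i$ from a closed convex subset $A_i$ of the unit ball of a separable Hilbert space, and receives
$$u_i(a)=1-\tfrac14\|a_i-f_i(a_{-i})\|^2 ,$$
where $f_i$ takes values in $A_i$. These are among the easiest games for online learning. Follow-the-Leader has external regret $O(\log T)$ [CL06, Section 3.2], so coarse correlated equilibria of support $\widetilde O(1/\varepsilon)$ always exist.

**Theorem 1.** *There are constants $c,C>0$ such that the following hold for all sufficiently small $\varepsilon>0$.*

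1. *There is a symmetric two-player quadratic game in which every $\varepsilon$-CE has rank at least $\exp(c/\sqrt\varepsilon)$.*
2. *Every quadratic game has an $\varepsilon$-CE of rank at most $\exp(C/\sqrt\varepsilon)$. For two players, its support obeys the same bound.*

*Moreover, for every $T\ge2$ there is a two-player quadratic game in which every sequence of $T$ mixed-strategy profiles leaves some player with swap regret $\Omega(T/\log^2T)$. In every quadratic game, each player can guarantee swap regret $O(T/\log^2T)$ against arbitrary opponents.*

Our contribution is the lower bound. The upper bound uses a forecaster with harmonic weights, an idea we recall from work of Fishelson and Mohri [FM26]. We include its short analysis and claim no novelty for it. At the cost of a logarithm in the exponent, one game is hard for all $\varepsilon$ at once (Corollary 10).

**Littlestone games.** Our second result concerns the binary games of [DG22].

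**Theorem 2.** *There is a constant $c>0$ such that, for all sufficiently small $\varepsilon>0$ and all $d$ with $\varepsilon^{-8}\le d\le\exp(\varepsilon^{-c})$, the following holds. There is a three-player game with countable action sets, payoffs in $\{0,1\}$ and Littlestone dimension at most $d$, in which every $\varepsilon$-CE has rank at least*
$$d^{\,c\log(1/\varepsilon)/\log\log(1/\varepsilon)}.$$

Taking $d=\lceil\varepsilon^{-8}\rceil$ rules out every $\mathrm{poly}(d,1/\varepsilon)$ bound. Thus the theorem of [BBP13] fails if $\log m$ is replaced by the Littlestone dimension. Also, no dynamics reaches correlated equilibria of Littlestone games in polynomially many rounds.

**What remains open.** Theorem 1 is tight for quadratic games. For general games with $O(\sqrt T)$ external regret, the logarithm of the worst-case rank now lies between $\Omega(\varepsilon^{-1/2})$ and $\widetilde O(\varepsilon^{-1})$. Theorem 2 is only quasi-polynomial. We do not know whether win-lose games with $d=\mathrm{poly}(1/\varepsilon)$ can require exponential rank, or whether the third player is needed. Our results do not settle the complexity of computing correlated equilibria in finite extensive-form games.

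**Ideas from earlier work.** Encoding a fixed-point problem as an imitation game is standard [MT05, BR17], as is the link between calibration and correlated equilibria [FV97]. Lipschitz maps without approximate fixed points go back to [BS83, LS85]. We bound rank through common information [Wyn75] and a Hellinger-type estimate, in the spirit of [BJKS04, BP13]. The new ingredient is a way to nest many fixed-point problems so that the information they require adds up, while the tolerated calibration error decreases only inversely with their number.

## 2 Technique Overview

**Equilibria as calibrated forecasts.** In a symmetric quadratic game, each player tries to forecast $f$ of the other player's action. A distribution on pairs $(a,b)$ is an approximate CE when $a\approx\mathbb E[f(b)\mid a]$ and $b\approx\mathbb E[f(a)\mid b]$. After doubling its rank, we may assume that it is symmetric.

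**One unit of shared information.** In infinite dimension there is a Lipschitz map $\Phi$ such that $\Phi(x)$ is always a unit vector almost orthogonal to $x$. Its lazy version $g(x)=(1-\delta)x+\delta\Phi(x)$ preserves a ball of small radius $r$. Suppose that $(x,y)$ is a symmetric random pair in this ball with $x=\mathbb E[g(y)\mid x]$.

Taking expectations gives $\mathbb E\Phi(y)=\mathbb Ey$. The unit vector $\Phi(y)$ therefore has a short mean, so it is very random. Taking the inner product with $x$ instead gives $\mathbb E\|x-y\|^2=O(\delta)$, so the two players nearly agree on it. The equilibrium has to supply them with shared randomness. The amount supplied does not depend on $\delta$, while the disagreement is only $O(\delta)$.

**Nesting.** Playing $L$ copies side by side gains nothing, since all copies can use the same randomness. We instead place one copy at each node of a tree of depth $L$. At a node with state $x$, the coordinates of $\Phi(x)$ assign amplitudes to the children.

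We weight the equilibrium at each node by the product of the two players' amplitudes. This weighting is symmetric, so both calculations above apply at every node. The randomness must then be fresh at every level. Each level loses only $O(\delta)$ of the total weight, which permits $L\approx1/\delta$ levels. The argument tolerates calibration error of order $\delta$, that is, regret of order $\delta^2$.

**Keeping the Littlestone dimension small.** If $\Phi(x)$ has $k$ nonzero coordinates, an action needs about $k^L$ parameters, while the rank bound is about $r^{-2L}$. For Theorem 2 we construct a map with $k=O(\log(1/r))$. We then round actions to a grid and convert payoffs to wins and losses with a lottery.

## 3 Preliminaries

Logarithms are natural. An unmarked norm is a Hilbert norm. All maps and distributions are Borel.

### 3.1 Equilibria and rank

Consider a game with action sets $A_i$ and payoffs $u_i$ in $[0,1]$. A distribution $\mu$ on action profiles is an *$\varepsilon$-CE* if, for every player $i$ and every $\varphi:A_i\to A_i$,
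$$\mathbb E_{a\sim\mu}\big[u_i(\varphi(a_i),a_{-i})-u_i(a)\big]\le\varepsilon .$$
By averaging, the same bound holds for a randomly chosen $\varphi$.

The *rank* of $\mu$ is the least $T$ such that $\mu$ is a convex combination of $T$ product distributions, and is infinite if there is no such $T$. The factors may have arbitrary supports. Rank does not increase when we drop a player, or apply a map to each player's action separately. These maps may use independent randomness.

Suppose that the players use the product distribution $\mu_t$ in round $t$. The *swap regret* of player $i$ is
$$\sup_\varphi\sum_{t=1}^T\mathbb E_{a\sim\mu_t}\big[u_i(\varphi(a_i),a_{-i})-u_i(a)\big].$$
If all swap regrets are at most $\varepsilon T$, then $\frac1T\sum_t\mu_t$ is an $\varepsilon$-CE of rank at most $T$.

### 3.2 Calibration

Let $A$ be a closed convex subset of the unit ball, and let $f:A\to A$. The symmetric quadratic game of $f$ has $A_1=A_2=A$ and $f_1=f_2=f$. We call the law of a pair $(a,b)\in A\times A$ *$\eta$-calibrated for $f$* if
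$$\mathbb E\big\|\mathbb E[f(b)\mid a]-a\big\|^2\le\eta^2\quad\text{and}\quad\mathbb E\big\|\mathbb E[f(a)\mid b]-b\big\|^2\le\eta^2 .$$
The deviation $a\mapsto\mathbb E[f(b)\mid a]$ takes values in $A$, and it gains one quarter of the first expectation. The same holds for the second player. Hence every $\varepsilon$-CE is $2\sqrt\varepsilon$-calibrated.

### 3.3 Littlestone games

Take a complete binary tree whose internal nodes are labeled by instances and whose two outgoing edges at each node are labeled $0$ and $1$. A class of binary functions *shatters* the tree if every branch agrees with some function in the class. The Littlestone dimension is the largest depth of a shattered tree.

Following [DG22], the Littlestone dimension of a game with payoffs in $\{0,1\}$ is the maximum over $i$ of the dimension of $\{u_i(a_i,\cdot):a_i\in A_i\}$.

### 3.4 Maps without approximate fixed points

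We use the following theorem only in Section 6.

**Theorem 3** (Lin and Sternfeld [LS85]). *Let $Q$ be a convex subset of a normed space that is not totally bounded. There is a Lipschitz map $F:Q\to Q$ with $\inf_{x\in Q}\|F(x)-x\|>0$.*

## 4 Avoiding Maps and the Nested Game

### 4.1 Avoiding maps

For a countable set $\Omega$, let $\mathbb B(\Omega)$ be the set of coordinatewise nonnegative vectors in the unit ball of $\ell_2(\Omega)$.

**Definition 4.** Let $0<r\le1/6$ and $\Lambda\ge1$. An *$(r,\Lambda)$-avoiding map* is a $\Lambda$-Lipschitz map $\Phi:\mathbb B(\Omega)\to\mathbb B(\Omega)$ such that, for every $x$,
$$\|\Phi(x)\|=1\quad\text{and}\quad\langle\Phi(x),x\rangle\le r^2/2 .$$
It is *$k$-sparse* if every $\Phi(x)$ has at most $k$ nonzero coordinates.

By Brouwer's theorem, $\Omega$ must be infinite. Here is an explicit example.

**Lemma 5.** *For every $r\in(0,1/6]$ there is an $(r,\Lambda)$-avoiding map for some finite $\Lambda$.*

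*Proof.* Let $\beta=r^4/32$. Choose an integer $m$ with $\sqrt2\,(1-\beta)^{m/2}\le r^2/4$.

Consider the finite ordered rooted trees in which every internal node has exactly $m$ children. Let $*$ be the one-node tree, of height $0$, and let $\Omega$ be the set of all the others. Listing the subtrees of the root identifies $\Omega$ with $(\Omega\cup\{*\})^m$. Define
$$\hat x=\frac{x+e_*}{\sqrt{1+\|x\|^2}},\qquad\Phi(x)(\omega_1,\dots,\omega_m)=\prod_{i=1}^m\hat x(\omega_i).$$
Then $\Phi(x)$ is a nonnegative unit vector.

The map $x\mapsto\hat x$ is $1$-Lipschitz, because $\hat x$ is the projection of $x+e_*$ onto the unit ball. With $s=\langle\hat x,\hat y\rangle\in[0,1]$, we have
$$\|\Phi(x)-\Phi(y)\|^2=2(1-s^m)\le2m(1-s)=m\|\hat x-\hat y\|^2 .$$
So we may take $\Lambda=\sqrt m$.

Let $G(h)$ be the sum of $\hat x(\omega)^2$ over trees of height at most $h$, with $G(-1)=0$. Let $h$ be the least height with $G(h)\ge1-\beta$. On trees of height at most $h$, the vector $\Phi(x)$ has squared norm $G(h-1)^m\le(1-\beta)^m$. On the remaining trees, $\hat x$ has squared norm at most $\beta$. Cauchy–Schwarz on each part gives
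$$\langle\Phi(x),x\rangle\le\sqrt2\,\langle\Phi(x),\hat x\rangle\le\sqrt2\big((1-\beta)^{m/2}+\sqrt\beta\big)\le r^2/2 .\qquad\square$$

### 4.2 The nested game

Fix an $(r,\Lambda)$-avoiding map $\Phi$ and an integer $L\ge1$. Put
$$\delta=\frac{r^2}{\Lambda^2L},\qquad K=\{x\in\mathbb B(\Omega):\|x\|\le r\},\qquad g(x)=(1-\delta)x+\delta\,\Phi(x).$$
The map $g$ sends $K$ into $K$. Indeed, $g(x)$ is nonnegative, and $\delta\le r^2$ gives
$$\|g(x)\|^2\le(1-\delta)^2r^2+\delta(1-\delta)r^2+\delta^2=(1-\delta)r^2+\delta^2\le r^2 .$$

**Actions.** A *node* is a word $v$ over $\Omega$. Our Hilbert space is the orthogonal sum of one copy of $\mathbb R\oplus\ell_2(\Omega)$ for every node of length $|v|<L$. Write the block of a vector $a$ at $v$ as $(a_v^0,a_v^1)$. The action set is the closed convex set
$$A=\big\{a:\ a\ge0,\ \ \|a\|\le1,\ \ \|a_v^1\|\le r\,a_v^0\text{ for all }v\big\}.$$
The *state* of $a$ at $v$ is $x_v(a)=a_v^1/a_v^0\in K$, with $x_v(a)=0$ when $a_v^0=0$. In both cases $a_v^1=a_v^0\,x_v(a)$.

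**The target map.** Define *amplitudes* for nodes of length at most $L$ by
$$w_\emptyset(a)=1,\qquad w_{v\omega}(a)=w_v(a)\,\Phi(x_v(a))(\omega).$$
Since $\Phi$ takes unit vectors as values,
$$\sum_{|v|=j}w_v(a)^2=1\qquad\text{for }0\le j\le L.\tag{1}$$
Define $f(a)$ blockwise by
$$f(a)_v=\frac{w_v(a)}{\sqrt{2L}}\,\big(1,\ g(x_v(a))\big).$$
By (1) and $g(K)\subseteq K$, we have $f(a)\in A$. The *nested game of depth $L$* is the symmetric quadratic game of $f$.

### 4.3 The rank bound

Both lower bounds follow from the next lemma.

**Lemma 6.** *Suppose that $\mu$ is $\eta$-calibrated for $f$, where $\eta\le r^3/(2\Lambda^2L)$. Then the rank of $\mu$ is at least $\frac12(3r)^{-2L}$.*

Let $\mu$ have finite rank $T$. Exchange $a$ and $b$ with probability $1/2$. The resulting law is symmetric and has rank at most $2T$. It is still $\eta$-calibrated: the bound holds if we also condition on the coin, and removing that conditioning can only reduce the error by Jensen's inequality. We work with this symmetric law for the rest of the section. Note that the hypothesis says $2\eta\le r\delta$.

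**Notation.** For a node $v$ and a bounded scalar or vector function $h$, let
$$[h]_v=\mathbb E\big[w_v(a)\,w_v(b)\,h(a,b)\big],\qquad Z_j=\sum_{|v|=j}[1]_v .$$
Then $Z_0=1$, and $Z_j\le1$ by (1). Inside $[\,\cdot\,]_v$ we write $x=x_v(a)$ and $y=x_v(b)$. By symmetry, $x$ and $y$ may be exchanged there.

For $|v|<L$, define
$$R_v(a)=\mathbb E\big[w_v(b)\big(g(x_v(b))-x_v(a)\big)\,\big|\,a\big],\qquad\rho_v=\mathbb E\big[w_v(a)\|R_v(a)\|\big],$$
and let $\rho_j=\sum_{|v|=j}\rho_v$. The first claim is our only use of calibration.

**Claim 7.** $\sum_{j<L}\rho_j\le r\delta L$.

*Proof.* Let $e=\mathbb E[f(b)\mid a]-a$. Since $a_v^1=a_v^0x_v(a)$,
$$R_v(a)=\sqrt{2L}\,\big(e_v^1-e_v^0\,x_v(a)\big).$$
As $\|x_v(a)\|\le1$, this gives $\sum_v\|R_v(a)\|^2\le4L\|e\|^2$. By (1), $\sum_{|v|<L}w_v(a)^2=L$. Cauchy–Schwarz now yields
$$\sum_{j<L}\rho_j\le\sqrt L\cdot\sqrt{4L\eta^2}=2L\eta\le r\delta L.\qquad\square$$

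Next, the amplitudes of the two players overlap all the way down the tree.

**Claim 8.** $Z_j\ge1-r$ *for every $j\le L$.*

*Proof.* Conditioning on $a$ gives
$$\big[\langle x,g(y)-x\rangle\big]_v=\mathbb E\big[w_v(a)\langle x_v(a),R_v(a)\rangle\big]\ge-r\rho_v .$$
Write $g(y)-x=(y-x)+\delta(\Phi(y)-y)$. By symmetry, $[\langle x,y-x\rangle]_v=-\frac12[\|x-y\|^2]_v$. Since $x$ and $y$ are nonnegative, $\langle x,\Phi(y)-y\rangle\le\langle x,\Phi(y)\rangle\le r$. Therefore
$$\tfrac12\big[\|x-y\|^2\big]_v\le r\big(\delta[1]_v+\rho_v\big).$$

The definition of the amplitudes gives $\sum_\omega[1]_{v\omega}=[\langle\Phi(x),\Phi(y)\rangle]_v$. Hence
$$Z_j-Z_{j+1}=\sum_{|v|=j}\tfrac12\big[\|\Phi(x)-\Phi(y)\|^2\big]_v\le\Lambda^2r(\delta+\rho_j).$$
Summing over levels and using Claim 7,
$$1-Z_j\le\Lambda^2r\delta L(1+r)=r^3(1+r)\le r.\qquad\square$$

On the other hand, the direction taken at a typical node has a short mean.

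**Claim 9.** *For every $j<L$, we have* $\sum_{|v|=j}\big\|[\Phi(y)]_v\big\|\le r+\rho_j/\delta$.

*Proof.* Since $[x]_v=[y]_v$,
$$\delta\,[\Phi(y)-y]_v=[g(y)-x]_v=\mathbb E\big[w_v(a)R_v(a)\big].$$
The right side has norm at most $\rho_v$, and $\|[y]_v\|\le r[1]_v$. Sum over $v$ and use $Z_j\le1$. $\square$

*Proof of Lemma 6.* Write the law of $(a,b)$ as $\sum_{\tau=1}^{2T}\lambda_\tau\,p_\tau\otimes q_\tau$. We construct a random word that carries much information about $\tau$. Define
$$\alpha_\tau(v)=\mathbb E_{a\sim p_\tau}w_v(a),\qquad\beta_\tau(v)=\mathbb E_{b\sim q_\tau}w_v(b),\qquad P_\tau(v)=\alpha_\tau(v)\beta_\tau(v).$$
We have $P_\tau(\emptyset)=1$. Since $\langle\Phi(x),\Phi(y)\rangle\le1$, we also have $\sum_\omega P_\tau(v\omega)\le P_\tau(v)$.

Draw $\tau$ from $\lambda$, and generate letters $S_1,\dots,S_L\in\Omega\cup\{\bot\}$ as follows. After a prefix $v\in\Omega^j$, output $\omega$ with probability $P_\tau(v\omega)/P_\tau(v)$, and output $\bot$ with the remaining probability. After a $\bot$, all later letters are $\bot$. Let $P_\tau$ also denote the law of this word given $\tau$, and let $P$ be its unconditional law. Then $P(v)=[1]_v$, so
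$$\Pr[S_j=\bot]=1-Z_j .$$

By Jensen's inequality, the conditional mutual information satisfies
$$I(\tau;S_{j+1}\mid S_1,\dots,S_j)=\mathbb E\log\frac{P_\tau(S_{j+1}\mid S_1,\dots,S_j)}{P(S_{j+1}\mid S_1,\dots,S_j)}\ge-2\log B_j,$$
where
$$B_j=\sum_\tau\lambda_\tau\sum_{|s|=j}P_\tau(s)\sum_{\omega\in\Omega\cup\{\bot\}}\sqrt{P_\tau(\omega\mid s)\,P(\omega\mid s)} .$$
Here $s$ ranges over the prefixes of positive probability. We split $B_j$ into two parts.

* **Terms with $\omega=\bot$.** Bound each square root by $\frac12\big(P_\tau(\bot\mid s)+P(\bot\mid s)\big)$. The total is then at most $\Pr[S_{j+1}=\bot]$, which is at most $r$ by Claim 8.

* **Terms with $\omega\in\Omega$.** Only prefixes $v\in\Omega^j$ contribute. By the AM–GM inequality and symmetry,
$$\sum_\tau\lambda_\tau\sqrt{P_\tau(v)P_\tau(v\omega)}\le\sum_\tau\lambda_\tau\,\frac{\alpha_\tau(v\omega)\beta_\tau(v)+\alpha_\tau(v)\beta_\tau(v\omega)}2=[\Phi(y)(\omega)]_v .$$
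By Cauchy–Schwarz and Claim 9, these terms total at most
$$\sum_{|v|=j}\sum_{\omega\in\Omega}\sqrt{P(\omega\mid v)}\,[\Phi(y)(\omega)]_v\le\sum_{|v|=j}\big\|[\Phi(y)]_v\big\|\le r+\rho_j/\delta .$$

Thus $B_j\le2r+\rho_j/\delta$. By Claim 7, the average of $B_0,\dots,B_{L-1}$ is at most $3r$. The chain rule and the convexity of $-\log$ give
$$\log(2T)\ge I(\tau;S_1,\dots,S_L)\ge-2\sum_{j<L}\log B_j\ge2L\log\frac1{3r}.\qquad\square$$

## 5 Correlated Equilibria of Quadratic Games

We now prove Theorem 1.

**The lower bounds.** Apply Lemma 5 with $r=1/6$, and let $c_0=r^3/(2\Lambda^2)$, an absolute constant. In the nested game of depth $L$, Lemma 6 says that
$$\text{every }(c_0/L)\text{-calibrated distribution has rank at least }4^L/2.\tag{2}$$
An $\varepsilon$-CE is $2\sqrt\varepsilon$-calibrated. Taking $L=\lfloor c_0/(2\sqrt\varepsilon)\rfloor$ proves the first item.

Given $T\ge2$, let $L=O(\log T)$ be the least integer with $4^L>2T$. By (2), no average of $T$ product distributions is a $c_0^2/(4L^2)$-CE. So some player has swap regret greater than $c_0^2T/(4L^2)=\Omega(T/\log^2T)$.

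**The algorithm.** Fix a player $i$. Let $y_t\in A_i$ be the mean of $f_i(a_{-i})$ in round $t$. Up to an additive constant, the payoff of action $a$ in that round is $-\frac14\|a-y_t\|^2$. For $t\le0$, let $y_t$ be an arbitrary fixed action. Put
$$N=\lceil\sqrt T\rceil,\qquad H=\sum_{k=1}^N\frac1k,\qquad z_s=\frac1H\sum_{k=1}^N\frac{y_{s-k}}k\in A_i .$$
In round $t$, play $z_{t-k}$ with probability $1/(kH)$, for $k=1,\dots,N$. This uses only past observations.

**Regret analysis.** Allowing a deviation to depend on the index $s$, rather than on the action $z_s$, can only increase the regret. Each index is played with total probability at most $1$ over all rounds, so it contributes at most $1$.

At most $2N$ of the indices played lie outside $[0,T-N]$. An index $s\in[0,T-N]$ has total probability exactly $1$, and it contributes
$$\frac14\Big\|\frac1H\sum_{k=1}^N\frac{y_{s+k}}k-z_s\Big\|^2=\frac1{4H^2}\Big\|\sum_{k=1}^N\frac{y_{s+k}-y_{s-k}}k\Big\|^2 .$$
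The last sum is a convolution whose Fourier multiplier has modulus $2\big|\sum_{k\le N}\sin(k\theta)/k\big|$. It is classical that this is bounded by an absolute constant, uniformly in $N$ and $\theta$.

Apply Parseval's identity to $(y_t)_{-N\le t\le T}$, extended by zeros. The contributions of the indices in $[0,T-N]$ sum to $O(T/H^2)$. Since $H\ge\frac12\log T$, the swap regret is $O(T/H^2+N)=O(T/\log^2T)$.

If every player uses this algorithm for $T=\exp(O(1/\sqrt\varepsilon))$ rounds, the average play is an $\varepsilon$-CE of rank at most $T$. With two players, its support has size at most $(T+N)^2$. This completes the proof of Theorem 1. $\square$

**Corollary 10.** *There is a single two-player quadratic game in which, for every sufficiently small $\varepsilon$, every $\varepsilon$-CE has rank at least* $\exp\big(\Omega\big(1/(\sqrt\varepsilon\log(1/\varepsilon))\big)\big)$.

*Proof.* For $n\ge1$, let $(A^{(n)},f^{(n)})$ be the game in (2) with $L=2^n$. The actions of the new game are the sequences $(a^{(n)}/(2n))_{n\ge1}$ with $a^{(n)}\in A^{(n)}$. They lie in the unit ball of the orthogonal sum. The target map sends such a sequence to $(f^{(n)}(a^{(n)})/(2n))_{n\ge1}$.

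Take an $\varepsilon$-CE. By Jensen's inequality, the law of $(a^{(n)},b^{(n)})$ is $4n\sqrt\varepsilon$-calibrated for $f^{(n)}$, and its rank is no larger. Apply (2) with the largest $n$ such that $4n\sqrt\varepsilon\le c_02^{-n}$. $\square$

**Remark.** The map $f$ of Section 4 is discontinuous, but the lower bound also holds for continuous games. Take a locally finite partition of unity $(\psi_l)$ on $A$, with $\psi_l$ supported within distance $\gamma$ of a point $a_l\in A$. The map $\tilde f(a)=\sum_l\psi_l(a)f(a_l)$ is continuous. Given a pair that is $\eta$-calibrated for $\tilde f$, replace $a$ by $a_l$ with probability $\psi_l(a)$, and do the same independently for $b$. The new pair is $(\eta+\gamma)$-calibrated for $f$, and its rank is no larger.

## 6 Correlated Equilibria of Littlestone Games

### 6.1 Sparse avoiding maps

**Lemma 11.** *There is a constant $C\ge1$ such that, for every $r\in(0,1/6]$, there is a $k$-sparse $(r,\Lambda)$-avoiding map with $2\le k\le C\log(1/r)$ and $\Lambda\le r^{-C}$.*

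*Proof.* A *subprobability* is a nonnegative vector with $\ell_1$ norm at most $1$. We first show how to avoid a constant fraction of a subprobability, and then iterate.

*Step 1: avoiding a constant fraction.* Let $Q$ be the set of subprobabilities on $\{1,2,\dots\}$, with the $\ell_\infty$ norm. It is convex and not totally bounded. Theorem 3 gives a Lipschitz map $F:Q\to Q$ and a constant $\kappa\in(0,1/4]$ such that $\|F(x)-x\|_\infty\ge4\kappa$ on $Q$.

Let $x$ be a subprobability on $\mathbb N_0=\{0,1,\dots\}$, and let $x'\in Q$ be its restriction to the positive integers. Define scores
$$s_n(x)=F(x')(n)-x(n)\quad(n\ge1),\qquad s_0(x)=\sup_{n\ge1}\big(x(n)-F(x')(n)\big).$$
The scores are Lipschitz in the $\ell_1$ norm with a common constant, and $\sup_{n\ge0}s_n(x)\ge4\kappa$. The set $J(x)=\{n:s_n(x)>\kappa\}$ is therefore nonempty. It has at most $k_0=1+\lceil1/\kappa\rceil$ elements. We claim that
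$$x(J(x))\le1-\kappa.\tag{3}$$
If $0\in J(x)$, then some $n\ge1$ has $x(n)>F(x')(n)+\kappa$. This $n$ lies outside $J(x)$ and has mass greater than $\kappa$. If $0\notin J(x)$, then
$$x(J(x))\le\sum_{n\in J(x)}\big(F(x')(n)-\kappa\big)\le1-\kappa .$$
This proves (3).

With $(t)_+=\max\{t,0\}$, define
$$\chi_n(x)=\min\Big\{1,\frac{(s_n(x)-\kappa)_+}{\kappa}\Big\},\qquad p_n(x)=\frac{(s_n(x)-2\kappa)_+}{\sum_l(s_l(x)-2\kappa)_+}.$$
Both vectors are supported in $J(x)$, and the denominator of $p$ is at least $2\kappa$. Hence $\chi$ and $p$ are Lipschitz from $\ell_1$ to $\ell_1$ with absolute constants. Also, $\chi(x)$ equals $1$ on the support of the probability vector $p(x)$, and $\langle\chi(x),x\rangle\le1-\kappa$ by (3).

*Step 2: iteration.* Let $m=O(\log(1/r))$ be the least integer with $(1-\kappa)^{m/2}\le r^2/2$, and let $\Omega=\mathbb N_0^m$. Given a subprobability $z$ on $\Omega$, put $z_1=z$. For $i=1,\dots,m$, let $x_i$ be the marginal of $z_i$ on coordinate $i$, and set
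$$z_{i+1}(\omega)=z_i(\omega)\,\frac{\chi_{\omega_i}(x_i)}{1-\kappa}.$$
By Step 1, $z_{i+1}$ is again a subprobability, and $z_i\mapsto z_{i+1}$ is Lipschitz in $\ell_1$ with an absolute constant. So each map $z\mapsto p(x_i)$ is $e^{O(m)}$-Lipschitz in $\ell_1$.

On the box $\Pi(z)=\prod_i\operatorname{supp}p(x_i)$, we have $z_{m+1}=z/(1-\kappa)^m$. Therefore
$$z(\Pi(z))\le(1-\kappa)^m.\tag{4}$$

*Step 3: a sparse distribution on the box.* Let $\xi_i$ be the quantile function of $p(x_i)$. Let $\pi(z)$ be the law of $(\xi_1(U),\dots,\xi_m(U))$, for a single uniform $U\in(0,1)$. It is supported in $\Pi(z)$. Each $\xi_i$ has fewer than $k_0$ jumps, so $\pi(z)$ has at most $k=mk_0$ atoms.

Consider two distributions $p,p'$ on $\mathbb N_0$ with at most $k_0$ atoms each. Their cumulative distribution functions differ by at most $\|p-p'\|_1$ everywhere. So, on the quantile interval of any one atom of $p$, their quantile functions disagree on a set of measure at most $2\|p-p'\|_1$. In total they disagree on measure at most $2k_0\|p-p'\|_1$. A union bound over the $m$ coordinates shows that $\pi$ is $e^{O(m)}$-Lipschitz in $\ell_1$.

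*Step 4: passing to $\ell_2$.* For $x\in\mathbb B(\Omega)$, let $x^2$ be its coordinatewise square, and define
$$\Phi(x)=\pi(x^2)/\|\pi(x^2)\| .$$
This is a $k$-sparse nonnegative unit vector. We have $\|x^2-y^2\|_1\le2\|x-y\|$ and $\|\pi(x^2)\|\ge k^{-1/2}$. Hence $\Phi$ is Lipschitz in $\ell_2$ with constant $e^{O(m)}=r^{-O(1)}$. Finally, Cauchy–Schwarz and (4) give
$$\langle\Phi(x),x\rangle\le(1-\kappa)^{m/2}\le r^2/2.\qquad\square$$

### 6.2 The win-lose game

**Parameters.** Let $C$ be the constant of Lemma 11, and put $c_1=1/(8C+16)$. Let $\varepsilon$ be sufficiently small, and let $\varepsilon^{-8}\le d\le\exp(\varepsilon^{-c_1})$. Take the map of Lemma 11 with $r=\varepsilon^{c_1}$. Build its nested game $(A,f)$ of depth
$$L=\Big\lfloor\frac{\log d}{4\log k}\Big\rfloor .$$
Since $k=O(\log(1/\varepsilon))$, we have $1\le L\le\log d\le1/r$. Consequently
$$\frac{r^3}{2\Lambda^2L}\ge\frac{r^{2C+4}}2=\frac{\varepsilon^{1/4}}2\ge6\sqrt\varepsilon.\tag{5}$$

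**Rounding.** Let $B=\sqrt{2L}\,k^{L/2}$, and consider the closed convex set
$$A'=\big\{a\in A:\ \|a\|_1\le B,\ \ \|a_v^1\|_1\le\sqrt k\,a_v^0\text{ for all }v\big\}.$$
Sparsity gives $\|\Phi(x)\|_1\le\sqrt k$. So for $a\in A'$ we have $\|g(x_v(a))\|_1\le\sqrt k$ and $\sum_{|v|=j}w_v(a)\le k^{j/2}$. It follows that
$$\|f(a)\|_1\le\frac{L\,k^{(L-1)/2}(1+\sqrt k)}{\sqrt{2L}}\le B .$$
Thus $f(A')\subseteq A'$.

Let $h=1/\lceil B/\varepsilon\rceil$. For $a\in A'$, let $\lfloor a\rfloor$ be obtained by rounding each coordinate down to a multiple of $h$. Then
$$\|a-\lfloor a\rfloor\|^2\le h\|a\|_1\le\varepsilon.\tag{6}$$
Let $\mathcal P=\{\lfloor a\rfloor:a\in A'\}$. For each $p\in\mathcal P$, fix some $a(p)\in A'$ that rounds to $p$, and put
$$\bar f(p)=\lfloor f(a(p))\rfloor\in\mathcal P .$$
Every element of $\mathcal P$ is $h$ times a sum of at most $M=\lceil B/h\rceil$ standard basis vectors, with repetitions allowed. In particular, $\mathcal P$ is countable. For small $\varepsilon$,
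$$1/\varepsilon\le M\le3B^2/\varepsilon=6Lk^L/\varepsilon\le k^L/\varepsilon^2\le\sqrt d.\tag{7}$$

**Payoffs.** We use a jointly controlled lottery [AM95], with a third player who collects the remaining payoff. Let $D=2/h^2$. Nonnegative vectors in the unit ball are at squared distance at most $2$, so
$$W(p,q)=D-\|p-\bar f(q)\|^2/h^2$$
is an integer between $0$ and $D$.

Player 1 chooses $(p,\sigma_1)\in\mathcal P\times\mathbb Z_{2D}$. Player 2 chooses $(q,\sigma_2)\in\mathcal P\times\mathbb Z_{2D}$. Player 3 chooses $\sigma_3\in\mathbb Z_{2D}$. Let $\sigma\in\{0,\dots,2D-1\}$ represent $\sigma_1+\sigma_2+\sigma_3$.

* Player 1 wins if $\sigma<W(p,q)$.
* Player 2 wins if $D\le\sigma<D+W(q,p)$.
* Player 3 wins otherwise.

The winner receives $1$ and the other two players receive $0$.

### 6.3 Analysis

**Lemma 12.** *The game has Littlestone dimension at most $d$.*

*Proof.* We count branches, as in the expert construction of [BPS09]. Suppose that the class of player 1 shatters a tree of depth $n$. Take a branch and an action $(p,\sigma_1)$ that realizes it. Let $q_1,\dots,q_n$ be the $\mathcal P$-components of player 2's actions along this branch.

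Encode the branch as follows. Record $\sigma_1$ and the integer $\|p\|^2/h^2\in\{0,\dots,D\}$. For each of the at most $M$ basis vectors that make up $p$, record the first $t$ at which its coordinate lies in the support of $\bar f(q_t)$. Also record its position within that support, under a fixed ordering of the coordinates. If there is no such $t$, record a blank.

Each support has at most $M$ elements, so there are at most $2D(D+1)(nM+1)^M$ codes. Given the code and the first $t$ nodes of the branch, we can compute $\langle p,\bar f(q_t)\rangle$. This determines $W(p,q_t)$ and hence the next edge. So the code determines the branch, and
$$2^n\le2D(D+1)(nM+1)^M .$$
Since $D\le2M^2$, this inequality fails at $n=M^2$ for large $M$.

The same argument applies to player 2. Player 3 has $2D$ actions, so its class has dimension at most $\log_2(2D)\le M^2$. Finally, $M^2\le d$ by (7). $\square$

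**Lemma 13.** *Under any $\varepsilon$-CE of this game, the law of $(a(p),a(q))$ is $6\sqrt\varepsilon$-calibrated for $f$.*

*Proof.* Fix $\varphi:\mathcal P\to\mathcal P$, and consider one deviation for each player.

* Player 1 replaces $p$ by $\varphi(p)$ and draws a fresh uniform $\sigma_1$.
* Player 2 keeps $q$ and draws a fresh uniform $\sigma_2$.
* Player 3 draws a fresh uniform $\sigma_3$.

Each deviation makes $\sigma$ uniform and independent of $(p,q)$. The three deviating players therefore obtain, respectively,
$$\frac{\mathbb EW(\varphi(p),q)}{2D},\qquad\frac{\mathbb EW(q,p)}{2D},\qquad1-\frac{\mathbb EW(p,q)+\mathbb EW(q,p)}{2D}.$$
The equilibrium payoffs sum to $1$, so these three numbers sum to at most $1+3\varepsilon$. Since $2Dh^2=4$, this says that
$$\mathbb E\big[\|p-\bar f(q)\|^2-\|\varphi(p)-\bar f(q)\|^2\big]\le12\varepsilon.\tag{8}$$

Let $z(p)=\mathbb E[f(a(q))\mid p]\in A'$ and $\bar z(p)=\mathbb E[\bar f(q)\mid p]$. Choose $\varphi(p)=\lfloor z(p)\rfloor$. By (6),
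$$\|z(p)-\bar z(p)\|\le\sqrt\varepsilon\qquad\text{and}\qquad\|\varphi(p)-\bar z(p)\|\le2\sqrt\varepsilon .$$
The left side of (8) equals $\mathbb E\|p-\bar z(p)\|^2-\mathbb E\|\varphi(p)-\bar z(p)\|^2$. Hence $\mathbb E\|p-\bar z(p)\|^2\le16\varepsilon$. Using (6) once more, the triangle inequality gives
$$\big(\mathbb E\|a(p)-z(p)\|^2\big)^{1/2}\le\sqrt\varepsilon+4\sqrt\varepsilon+\sqrt\varepsilon=6\sqrt\varepsilon .$$
The map $p\mapsto a(p)$ is injective, so conditioning on $p$ is the same as conditioning on $a(p)$. This proves the first calibration inequality. Exchanging the roles of players 1 and 2 proves the second. $\square$

*Proof of Theorem 2.* The game has countable action sets and payoffs in $\{0,1\}$. Its Littlestone dimension is at most $d$ by Lemma 12.

Suppose that it has an $\varepsilon$-CE of rank $T$. Then the law of $(a(p),a(q))$ has rank at most $T$, and it is $6\sqrt\varepsilon$-calibrated for $f$ by Lemma 13. By (5), Lemma 6 applies and gives
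$$\log(2T)\ge2L\log\frac1{3r}=\Omega\Big(\frac{\log d}{\log\log(1/\varepsilon)}\cdot\log\frac1\varepsilon\Big).$$
The theorem follows for a sufficiently small constant $c\le c_1$. $\square$

## References

[AFK+22] I. Anagnostides, G. Farina, C. Kroer, C.-W. Lee, H. Luo, T. Sandholm. Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. NeurIPS 2022.

[AKS25] I. Anagnostides, A. Kalavasis, T. Sandholm. Computational lower bounds for no-regret learning in normal-form games. STOC 2025.

[ALM26] O. Abbadi, R. Laraki, P. Mertikopoulos. Constant regret in general games via higher-order optimism. arXiv:2609.04113.

[AM95] R. Aumann, M. Maschler, with R. Stearns. *Repeated Games with Incomplete Information.* MIT Press, 1995.

[BBP13] Y. Babichenko, S. Barman, R. Peretz. Small-support approximate correlated equilibria. arXiv:1308.6025.

[BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.

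[BP13] G. Braun, S. Pokutta. Common information and unique disjointness. FOCS 2013.

[BPS09] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.

[BR17] Y. Babichenko, A. Rubinstein. Communication complexity of approximate Nash equilibria. STOC 2017. arXiv:1608.06580.

[BS83] Y. Benyamini, Y. Sternfeld. Spheres in infinite-dimensional normed spaces are Lipschitz contractible. Proc. AMS 88, 1983.

[CL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

[DDFG24] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich. From external to swap regret 2.0: An efficient reduction and oblivious adversary for large action spaces. STOC 2024. arXiv:2310.19786.

[DFGSZ24] C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. A lower bound on swap regret in extensive-form games. Preprint, 2024.

[DG22] C. Daskalakis, N. Golowich. Fast rates for nonparametric online learning: From realizability to learning in games. STOC 2022. arXiv:2111.08911.

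[FGMS25] M. Fishelson, N. Golowich, M. Mohri, J. Schneider. High-dimensional calibration from swap regret. 2025.

[FM26] M. Fishelson, M. Mohri. High-dimensional online calibration from harmonic weights. Preprint, 2026. (Cited from memory, for credit only. No proof here relies on it.)

[FV97] D. Foster, R. Vohra. Calibrated learning and correlated equilibrium. Games and Economic Behavior, 1997.

[HLM21] S. Hanneke, R. Livni, S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. COLT 2021. arXiv:2102.01646.

[LFO26] M. Liu, G. Farina, A. Ozdaglar. Constant individual regret in general games. arXiv:2608.31166.

[LS85] P. K. Lin, Y. Sternfeld. Convex sets with the Lipschitz fixed point property are compact. Proc. AMS 93:633–639, 1985.

[MT05] A. McLennan, R. Tourky. From imitation games to Kakutani. Manuscript, 2005.

[PR24] B. Peng, A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. STOC 2024.

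[SP26] A. Soleymani, G. Piliouras. Multiplicative optimism for constant regret in games. arXiv:2609.21976.

[Wyn75] A. Wyner. The common information of two dependent random variables. IEEE Transactions on Information Theory, 1975.
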